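# How Local Can a Sum-of-Squares Witness for Hidden Clique Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a uniformly random graph on $n$ vertices, we consider the degree-$2d$ Sum of Squares (SOS) relaxation of the maximum clique problem. Lower bounds on its value are proved with a *witness*, a formula expressing each variable $y_S$ as a function of the graph. In the random association scheme studied by Deshpande and Montanari, $y_S$ depends only on the subgraph induced by $S$. Later and stronger witnesses contain terms that involve vertices outside $S$. We ask how many such vertices a single term must involve.

We prove that exactly $(4^d+2)/6-d$ outside vertices are necessary and sufficient to reach the value $n^{1/2-o(1)}$. With one vertex fewer, the best exponent is $1/2-3/(4^d+2)$, which equals $1/3$ at degree 4. We also find the least possible degree of such a witness as a polynomial in the edges. Finally, reaching $n^{1/2-\varepsilon}$ takes $(1+o(1))\,d/(2\varepsilon)$ outside vertices when $\varepsilon\to0$ and $\log(1/\varepsilon)=o(d)$.

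## 1 Introduction

Lower bounds for convex relaxations are a main source of evidence that some statistical problems are computationally hard. Such a bound is proved by writing down a rule that turns a typical input into a feasible point with large objective value. These rules, or witnesses, have become more complicated as the bounds have improved. It is natural to ask how much of the complication is unavoidable.

In the hidden clique problem we observe a graph $G$ on $[n]=\{1,\dots,n\}$ and must decide between two hypotheses.

**Hypothesis $H_0$:** $G$ is uniformly random, written $G\sim\mathbb G(n,1/2)$.

**Hypothesis $H_1$:** $G$ is a uniformly random graph with a clique added on $k$ random vertices.

Exhaustive search succeeds once $k$ is a large multiple of $\log n$. The known polynomial-time methods need $k$ of order $\sqrt n$ [AKS98]. The degree-$2d$ SOS relaxation has a variable $y_S$ for each set $S$ of at most $2d$ vertices, and it fails to rule out a $k$-clique if its value under $H_0$ is at least $k$.

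In the early witnesses of Feige and Krauthgamer [FK03] and Meka and Wigderson [MW13], $y_S$ is essentially a multiple of the indicator that $S$ is a clique. Deshpande and Montanari [DM15] call a matrix whose entries depend only on induced subgraphs a *random association scheme*. They proved that such a witness reaches $n^{1/3}/\log n$ at degree 4. Higher degrees were treated in [MPW15, HKP15]. An argument of Kelner, recorded in [HKP15], shows that this witness stops at about $n^{1/(d+1)}$.

At degree 4, Hopkins, Kothari and Potechin [HKP15] and Raghavendra and Schramm [RS15] reached $\sqrt n$, up to logarithms, by adding a sum over *one* vertex outside $S$. The logarithms were recently removed in [XFQT26]. Barak et al. [BHK+19] pointed out that each correction of this kind calls for further ones, and that the method had not been extended to degree 6. They introduced pseudo-calibration instead. It reaches $n^{1/2-\varepsilon}$ with a term for every graph on up to order $d/\varepsilon$ vertices, a number that diverges as $\varepsilon\to0$.

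To our knowledge, Kelner's argument is the only known obstruction, and it concerns one particular witness. In particular, it leaves open whether one outside vertex suffices at every degree.

In the present paper we call the largest number of outside vertices in a term the *range* of the witness. We prove that the least range with which one can reach $n^{1/2-o(1)}$ at degree $2d$ is
$$L_d=\frac{4^d+2}{6}-d .$$
Thus degrees 4, 6, 8 and 10 need 1, 8, 39 and 166 outside vertices. The sequence of corrections terminates, but only at exponential size. Our impossibility results allow arbitrary coefficients and assume no symmetry.

The analysis gives three further results.

- We find the best exponent at range $L_d-1$. For $d=2$ this shows that the exponent $1/3$ of [DM15] is optimal among all random association schemes.
- We find the least degree, as a polynomial in the edge variables, of a witness reaching $n^{1/2-o(1)}$.
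- We show that the order $d/\varepsilon$ used in [BHK+19] is necessary for every witness when $\varepsilon$ is small but not exponentially small in $d$, and we find the leading constant.

Section 2 states the results. Section 3 outlines the argument, and Section 4 contains the proofs.

## 2 Main results

### 2.1 The relaxation and its witnesses

Fix $d\ge2$ and let $G\sim\mathbb G(n,1/2)$. Put $g_{ij}=1$ if $\{i,j\}$ is an edge and $g_{ij}=-1$ otherwise. For a set $E$ of pairs, put $g_E=\prod_{e\in E}g_e$. The relaxation is
$$
\begin{aligned}
\text{maximize }\ &\textstyle\sum_{i}y_{\{i\}}\\
\text{subject to }\ &(y_{A\cup B})_{|A|,|B|\le d}\succeq0,\qquad y_\emptyset=1,\qquad 0\le y_S\le1,\\
&y_S=0\ \text{ if $S$ is not a clique of $G$.}
\end{aligned}\tag{1}
$$
For $d=2$ this is the program of [DM15].

**Definition 2.1.** A *witness* is, for each $n$, a family of real functions of the graph,
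$$y_S(G)=\sum_E\widehat y_S(E)\,g_E,\qquad |S|\le 2d .$$
It has *range* at most $L$ if every $E$ with $\widehat y_S(E)\ne0$ covers at most $L$ vertices outside $S$. It has *Fourier degree* at most $D$ if every such $E$ has $|E|\le D$. It *reaches* $k=k(n)$ if, with probability $1-o(1)$, we have $y_\emptyset>0$ and $y/y_\emptyset$ is feasible for (1) with value at least $k$.

Equivalently, range at most $L$ means that $y_S$ is a sum of functions, each depending on the subgraph induced by $S$ and at most $L$ other vertices. Range zero gives the random association schemes.

### 2.2 The smallest witness that reaches $\sqrt n$

Besides $L_d$, define
$$D_d=\frac{8(4^d-1)-15d}{9},\qquad \varepsilon_d=\frac{3}{4^d+2}.$$

**Theorem 1.** *For every $d\ge2$ there is a constant $C$ such that the following hold.*

*(a) Some witness of range at most $L_d$ and Fourier degree at most $D_d$ reaches $\sqrt n/(\log n)^C$.*

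*(b) No witness of range at most $L_d-1$ reaches $n^{1/2-\varepsilon_d}(\log n)^C$. Neither does any witness of Fourier degree at most $D_d-1$.*

*(c) Some witness of range at most $L_d-1$ reaches $n^{1/2-\varepsilon_d}/(\log n)^C$.*

| SOS degree $2d$ | 4 | 6 | 8 | 10 |
|---|---|---|---|---|
| Least range $L_d$ | 1 | 8 | 39 | 166 |
| Least Fourier degree $D_d$ | 10 | 51 | 220 | 901 |
| Best exponent at range $L_d-1$ | 1/3 | 5/11 | 21/43 | 85/171 |

For fixed $d$, part (a) loses a power of $\log n$ where [BHK+19] loses $e^{O(\sqrt{\log n})}$. Our subject is the size of the witness, and we have not optimized this factor.

### 2.3 The range needed to reach $n^{1/2-\varepsilon}$

Let $L(d,\varepsilon)$ be the least range of a witness reaching $n^{1/2-\varepsilon}$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $d\ge2$ and $0<\varepsilon<1/8$,*
$$\frac d{2\varepsilon}\Big(1-\frac{C}{\log(1/\varepsilon)}-\frac{C\log(1/\varepsilon)}{d}\Big)\le L(d,\varepsilon)\le\frac d{2\varepsilon}-d .$$

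By Theorem 1, $L(d,\varepsilon)=L_d$ for $\varepsilon<\varepsilon_d$, so the law $d/(2\varepsilon)$ must fail for exponentially small $\varepsilon$. We do not determine $L(d,\varepsilon)$ exactly for $\varepsilon\geq\varepsilon_d$.

**Remark 2.2.** The impossibility proofs never use the inequalities $0\le y_S\le1$, so both theorems hold with or without them. As in [DM15, BHK+19], the clique size is the objective and is not imposed as a polynomial identity.

## 3 Further definitions and proof strategy

A *rooted graph* $(H,S)$ is a finite simple graph with a set $S$ of *roots*. Its other vertices are *auxiliary*, and $|H|$ is its number of vertices. A *labeling* of a set is an injection into $[n]$. For a labeling $\phi$ of $V(H)$, let $g_{\phi(H)}$ be the product of $g_{\phi(u)\phi(v)}$ over the edges $\{u,v\}$ of $H$. With $x_A=\prod_{i\in A}x_i$, define
$$P_H(x)=\sum_\phi x_{\phi(S)}\,g_{\phi(H)} .$$

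A feasible point $y$ defines a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2d$, which sends a monomial with support $S$ to $y_S$. It is nonnegative on squares.

If $x$ were the indicator of a $k$-clique, the labelings inside the clique would contribute about $k^{|H|}$ to $P_H$. We show that, for certain $H$, *every* feasible point of value $k$ has $\tilde{\mathbb E}P_H\gtrsim k^{|H|}$. A witness must then contain a monomial of shape $H$.

Here is an outline. The inequality holds when $H$ has no auxiliary vertices. Suppose it holds for a graph with $h$ auxiliary vertices. Split the roots into sets $Y,Z,I$ with $|Y|=z+1$ and $|Z|=z$. Joining $Y$ to $Z$ changes nothing, because $y$ is supported on cliques. Cauchy–Schwarz then transfers the inequality to two copies of the graph glued along $Z\cup I$, in which $Z$ has become auxiliary. The terms in which the two copies overlap are negligible if
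$$k^{2(h+z)+1}\gg n^{h+z},$$
up to logarithms. For $h=0$ and $z=1$ this is Kelner's argument, and the condition is $k\gg n^{1/3}$.

Each step adds one root and more than doubles the auxiliary part. Taking $z$ as large as possible, the numbers $h_b$ of auxiliary vertices and $e_b$ of edges at $b$ roots satisfy
$$z_b=\max\{\lfloor b/2\rfloor-1,0\},\qquad h_b=z_b+2h_{b-1},\qquad e_b=2z_b(z_b+1)+2e_{b-1},\tag{2}$$
with $h_0=e_0=0$. We take (2) as the definition of these sequences. They vanish for $b\le3$. For $d\ge2$ we have $h_{2d}=3d-5+4h_{2d-2}$ and $e_{2d}=(d-1)(6d-8)+4e_{2d-2}$. By induction,
$$h_{2d}=L_d,\qquad e_{2d}+\binom{2d}2=D_d,\qquad h_{2d}+d=\frac1{2\varepsilon_d}.\tag{3}$$

For the construction we use the graphs in which every auxiliary set with $b$ neighbors obeys the bounds (2). This finite family turns out to be closed under cutting at a minimum separator and doubling one side. We choose coefficients so that the doubled graphs, whose contributions are nearly squares, dominate all other terms.

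The powers of $k/n$ in our witness and the decomposition at minimum separators come from [BHK+19]. Restricting pseudo-calibration to a subfamily of graphs appears in [JPR+21]. The coefficients use two classical properties of homomorphism counts: they satisfy Cauchy–Schwarz under gluing [FLS07], and they determine a graph [Lov67].

## 4 Proofs

### 4.1 Definitions and notations

Throughout, $n\to\infty$ with $d$, $L$ and $\varepsilon$ fixed. The symbols $\lesssim$ and $\gtrsim$ hide constants independent of $n$, and $a\gg b$ means $a/b\to\infty$. For polynomials, $P\preceq Q$ means that $Q-P$ is a sum of squares. For an array $f$ of numbers or polynomials, $\|f\|^2$ is the sum of the squared entries. For graph matrices, $\|\cdot\|$ is the operator norm. If $\beta$ is a labeling, $x_\beta$ is the product of the variables in its image.

For a vertex set $W$, let $\partial W$ be the set of vertices outside $W$ with a neighbor in $W$. A *$U$–$V$ separator* is a vertex set meeting every path from $U$ to $V$, including paths of length zero.

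### 4.2 Main technical results and proofs of Theorems 1 and 2

**Proposition 4.1.** *Let $L\ge0$ be an integer and $0\le\varepsilon<1/2$. Suppose that*
$$\varepsilon\ge\frac{d-r}{2(d+r+2h)}\tag{4}$$
*for all integers $0\le r<d$ and $0\le h\le h_{d+r}$ with $r+2h>L$. Then, for some $C$, a witness of range at most $L$ and Fourier degree at most $D_d$ reaches $n^{1/2-\varepsilon}/(\log n)^C$.*

Consider a rooted graph $H$ with at most $2d$ roots and no isolated auxiliary vertex. We call it *forced at $k$* if, with probability $1-o(1)$, every feasible point of value at least $k$ has $\tilde{\mathbb E}P_H>0$.

**Proposition 4.2.** *(i) For some $C$, a graph with $L_d$ auxiliary vertices and $D_d$ edges is forced at $n^{1/2-\varepsilon_d}(\log n)^C$.*

*(ii) Let $1\le q\le z$ be integers with $2z+q<d$. Put $h=z(2^q-1)$ and let $0<\varepsilon<1/(4(h+q))$. Then a graph with $2(d-2z-q)h$ auxiliary vertices is forced at $n^{1/2-\varepsilon}$.*

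**Lemma 4.3.** *Suppose $(H,S)$ is forced at $k$ and has $h$ auxiliary vertices and $e$ edges. Then no witness of range at most $h-1$, or of Fourier degree at most $e-1$, reaches $k$.*

*Proof.* For such a witness let $Q(G)=\sum_\phi y_{\phi(S)}(G)\,g_{\phi(H)}$. The monomial $g_{\phi(H)}$ does not occur in $y_{\phi(S)}$, so $\mathbb EQ=0$. In both cases $Q$ has degree at most a constant $D$ in the edge variables. Hypercontractivity gives $(\mathbb EQ^2)^{1/2}\le \exp(D)\,\mathbb E|Q|$ [O'D14, Theorem 9.22]. Hence
$$\mathbb E|Q|=2\,\mathbb E\big[|Q|\,\mathbb I(Q\le0)\big]\le2\exp(D)\,\mathbb P(Q\le0)^{1/2}\,\mathbb E|Q| .$$
So $\mathbb P(Q\le0)\ge \exp(-2D)/4$, which is also true if $Q\equiv0$. A witness reaching $k$ would have $Q>0$ with probability $1-o(1)$. ∎

*Proof of Theorem 1.* The quantity $r+2h_{d+r}$ is strictly increasing in $r$ and equals $L_d$ at $r=d-1$. For $L=L_d$, condition (4) is therefore empty, and $\varepsilon=0$ gives (a). For $L=L_d-1$ it concerns only $(r,h)=(d-1,h_{2d-1})$, and by (3) it reads $\varepsilon\ge\varepsilon_d$. This gives (c). Part (b) follows from Proposition 4.2(i) and Lemma 4.3. ∎

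*Proof of Theorem 2.* Let $L=\lfloor d/(2\varepsilon)\rfloor-d$. Condition (4) holds with $d/(2(d+L+1))$ in place of $\varepsilon$. This number is smaller than $\varepsilon$, which proves the upper bound.

For the lower bound put $\lambda=1/(4\varepsilon)>2$. Let $q$ be the largest integer with $q2^q<\lambda$, and $z$ the largest integer with $z2^q<\lambda$. Then $1\le q\le z\le2q+1\le 3q$. The number $h=z(2^q-1)$ satisfies
$$h+q<\lambda,\qquad h\ge\lambda-2^q-z\ge\lambda(1-4/q).$$
If $d>7q$, Proposition 4.2(ii) and Lemma 4.3 give
$$L(d,\varepsilon)\ge2(d-7q)h\ge\frac d{2\varepsilon}\Big(1-\frac4q-\frac{7q}d\Big).$$
If $d\le7q$, the last expression is negative. Since $q$ is of order $\log(1/\varepsilon)$, the theorem follows. ∎

Section 4.3 collects two tools. Proposition 4.1 is proved in Sections 4.4–4.6, and Proposition 4.2 in Sections 4.7–4.8.

### 4.3 Graph matrices and overlap patterns

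Let $U,V\subseteq V(H)$. The matrix $M_H^{U,V}$ has rows indexed by labelings $\alpha$ of $U$ and columns by labelings $\beta$ of $V$. Its entry is $\sum_\phi g_{\phi(H)}$, summed over the labelings of $V(H)$ that extend both $\alpha$ and $\beta$.

**Lemma 4.4** ([MP16]). *Let $H$ be fixed, with no isolated vertex outside $U\cup V$. Let $\mathrm{sep}$ be the least size of a $U$–$V$ separator. For some $C_0$, with probability $1-o(1)$,*
$$\|M_H^{U,V}\|\le n^{(|H|-\mathrm{sep})/2}(\log n)^{C_0}.$$

The sets $U,V$ may overlap or be empty. In exactly this form, the lemma also follows from [XFQT26, Theorem 1.3] and Markov's inequality.

Put $n_0=2d+h_{2d}$. We fix one $C_0>0$ for all graphs with at most $n_0$ vertices, write $\Xi=(\log n)^{C_0}$, and assume that $G$ satisfies all these bounds. The rest of the argument is deterministic.

Möbius inversion on the partitions $\pi$ of a finite set $V$ gives, for any map $\phi:V\to[n]$,
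$$\mathbb I(\phi\text{ is injective})=\sum_\pi\mu(\pi)\,\mathbb I(\phi\text{ is constant on each block of }\pi).\tag{5}$$
Here $\mu(\pi)$ is an integer, equal to 1 for the *trivial* partition into singletons.

We use (5) when $V$ is covered by parts $V_1,V_2,\dots$ and $\phi$ is injective on each part. Only the partitions whose blocks meet each part at most once then contribute. We call them *patterns*. A vertex of $V_i$ is *exposed* by a pattern if its block meets another part.

### 4.4 Thin graphs and pieces

**Definition 4.5.** A rooted graph is *thin* if every set $W$ of auxiliary vertices has $|W|\le h_{|\partial W|}$ and meets at most $e_{|\partial W|}$ edges.

Edges between roots do not affect thinness. A thin graph has no isolated auxiliary vertex. If it has at most $2d$ roots, then it has at most $n_0$ vertices and at most $D_d$ edges.

**Definition 4.6.** A *piece* is a graph $\sigma$ with vertex sets $U,T$, where $|U|\le d$ and no edge lies inside $U$ or inside $T$, such that:

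- (P1) every $U$–$T$ separator other than $T$ has more than $|T|$ vertices;
- (P2) every vertex outside $T$ is joined to $U$ by a path avoiding $T$;
- (P3) $(\sigma,U\cup T)$ is thin.

Its *double* $\sigma^{(2)}$ consists of two copies $\sigma_1,\sigma_2$ glued along $T$, with roots $U_1\cup U_2$.

Since $U$ is a separator, either $|T|<|U|$ or the piece is *trivial*, meaning $V(\sigma)=U=T$. There are finitely many pieces up to isomorphism. The next lemma is the reason that the corrections terminate.

**Lemma 4.7.** *The double of a piece is thin.*

*Proof.* Let $W$ be a set of auxiliary vertices of $\sigma^{(2)}$. Put $b=|\partial W|$, $Z=W\cap T$ and $z=|Z|$. Let $W_i$ and $Y_i$ be the parts of $W$ and $\partial W$ in $V(\sigma_i)\setminus T$. If $W=W_1$ or $W=W_2$, use (P3). Otherwise $Z\cup W_i\neq\emptyset$ for both $i$.

We claim that $|Y_i|\ge z+1$. If $z=0$, a path from $U_i$ to $W_i$ given by (P2) meets $Y_i$. If $z>0$, then $(T\setminus Z)\cup Y_i$ is a $U_i$–$T$ separator in $\sigma_i$, because a path from $U_i$ that first meets $T$ in $Z$ must pass through $\partial W$ earlier. This separator differs from $T$, so (P1) proves the claim.

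It follows that $b\ge2z+2$, and so $z\le z_b$. Put $b_1=b-|Y_2|+z$ and $b_2=b-|Y_1|+z$. Since $\partial W_1\subseteq(\partial W\setminus Y_2)\cup Z$, and symmetrically,
$$|\partial W_i|\le b_i,\qquad 2z+1\le b_i\le b-1 .$$
By (P3), $|W|\le z+2h_{b-1}\le h_b$.

An edge that meets $W$ but not $W_1\cup W_2$ joins $Z$ to $Y_1\cup Y_2$. So the number of edges meeting $W$ is at most
$$z(|Y_1|+|Y_2|)+e_{b_1}+e_{b_2}=2z(z+1)+\sum_{i=1}^2\big[e_{b_i}+z(b-1-b_i)\big].$$
For $j\ge2z+2$ we have $e_j-e_{j-1}\ge z_j\ge z$. Each bracket is therefore at most $e_{b-1}$, and the total is at most $e_b$. ∎

Pieces arise by cutting. Let $A,B\subseteq V(H)$. For a minimum $A$–$B$ separator $T$, let $\Omega$ be the set of vertices reachable from $A$ in $H-T$. It is standard that $T$ can be chosen so that $\Omega$ is disjoint from every minimum $A$–$B$ separator. This is the leftmost separator of [BHK+19, Section 6]. The *$A$-side* of $H$ is the graph $\sigma$ on $\Omega\cup T$ formed by the edges meeting $\Omega$.

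**Lemma 4.8.** *Suppose that $(H,A\cup B)$ is thin, $|A|\le d$, and no edge lies inside $A$. Then the $A$-side $(\sigma,A,T)$ is a piece.*

*Proof.* An $A$–$T$ separator in $\sigma$ separates $A$ from $B$ in $H$. If it has at most $|T|$ vertices, then it is minimum, so it avoids $\Omega$ and equals $T$. This is (P1), and (P2) holds by definition. The vertices of $\Omega\setminus A$ are auxiliary in $H$ and keep all their edges, which gives (P3). ∎

### 4.5 The coefficients

A *homomorphism* from $(H,S)$ to $(K,R)$ is a map $V(H)\to V(K)$ that sends $S$ into $R$, and sends each edge either onto an edge of $K$ or into $R$. Let $c(H,S)$ be the total number of homomorphisms to rooted graphs with at most $n_0$ vertices, one from each isomorphism class. This number is positive and does not depend on the edges inside $S$. We omit $S$ when it is clear.

**Lemma 4.9.** *Let $(\sigma,U,T)$ and $(\sigma',U',T)$ be pieces that share exactly the vertices of $T$. Let $H$, rooted at $U\cup U'$, be their union together with a set $F$ of edges inside $T$, none of them inside $U$ or inside $U'$. Suppose $|H|\le n_0$. Then*
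$$c(H)^2<c(\sigma^{(2)})\,c(\sigma'^{(2)}),$$
*unless $F=\emptyset$ and some isomorphism $(\sigma,U)\to(\sigma',U')$ fixes $T$ pointwise.*

*Proof.* For a target $(K,R)$ and a map $\psi:T\to V(K)$, let $\hom_\psi(\sigma)$ count the homomorphisms of $(\sigma,U)$ extending $\psi$. Summing over targets and over $\psi$,
$$c(H)\le c(H-F)=\sum\hom_\psi(\sigma)\hom_\psi(\sigma'),\qquad c(\sigma^{(2)})=\sum\hom_\psi(\sigma)^2 .$$
Cauchy–Schwarz gives the weak inequality.

Suppose equality holds. Then the two families of counts are proportional. Both equal 1 on the target consisting of a single root, so they coincide. By inclusion–exclusion over the induced subgraphs of $K$ containing $\psi(T)$, the counts of vertex-surjective homomorphisms coincide too.

Take the targets $(\sigma,U)$ and $(\sigma',U')$, with $\psi$ the identity. We get surjective homomorphisms in both directions that fix $T$. They must be bijections that match $U$ with $U'$. No edge lies inside $U$ or $U'$, so both maps send edges to edges, and they are isomorphisms.

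In particular $U\cap T=U'\cap T$, so every edge of $F$ has an auxiliary end. If $F\ne\emptyset$, the identity map onto $H-F$ is then counted in $c(H-F)$ but not in $c(H)$. This contradicts equality. ∎

### 4.6 Proof of Proposition 4.1

Fix $C>C_0$ and put
$$k=n^{1/2-\varepsilon}(\log n)^{-C},\qquad \kappa=k/n,\qquad \eta=k/\sqrt n,$$
so that $\Xi\eta=o(1)$. For a constant $\Lambda$ chosen below, define
$$y_S=\sum_Hc(H,S)^\Lambda\,\kappa^{|H|}\,g_{E(H)} .\tag{6}$$
The sum is over the graphs with $S\subseteq V(H)\subseteq[n]$ such that $(H,S)$ is thin and has at most $L$ auxiliary vertices. This witness has the required range and Fourier degree.

**The linear constraints.** Sum first over the edges inside $S$, and apply Lemma 4.4 with $U=V=S$ to the terms with auxiliary vertices. Uniformly in $S$,
$$y_S=\kappa^{|S|}\big(c_{|S|}+O(\Xi\eta)\big)\prod_{\{i,j\}\subseteq S}(1+g_{ij}),$$
with constants $c_0,\dots,c_{2d}>0$. So $y/y_\emptyset$ satisfies the linear constraints of (1) and has value $\gtrsim k$. The constant is absorbed by increasing $C$ in the statement. It remains to prove that $\sum_{A,B}v_Av_By_{A\cup B}\ge0$ for all $v$. We may assume that $v$ is supported on cliques.

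**Controlling the pieces.** For a piece $(\sigma,U,T)$, a set $T\subseteq J\subseteq V(\sigma)$ and a labeling $\beta$ of $J$, let
$$f_{\sigma,J}(\beta)=\sum_{\phi\text{ extends }\beta}v_{\phi(U)}\,g_{\phi(\sigma)},\qquad a(\sigma,J)=\kappa^{|\sigma|-|T|/2}\,\|f_{\sigma,J}\| .$$
Write $a(\sigma)=a(\sigma,T)$, and let $a_*$ be the maximum of $a(\sigma,J)$ over all pieces and all $J$. Call a piece *small* if its double has at most $L$ auxiliary vertices.

**Lemma 4.10.** *Uniformly in $v$, we have $a(\sigma,J)\le o(1)\,a_*$ unless $J=T$ and $\sigma$ is small.*

*Proof.* Put $t=|T|$. Suppose first that $J\ne T$. Apply Lemma 4.8 to $\sigma$ with $A=U$ and $B=J$, obtaining a piece $(\sigma_0,U,T_0)$. Put $t_0=|T_0|$. By (P2), $T$ does not separate $U$ from $J$. Hence $T_0\ne T$, and (P1) gives $t_0>t$.

Let $\gamma$ be obtained from $\sigma$ by deleting $V(\sigma_0)\setminus T_0$. By Menger's theorem, $\gamma$ contains $t_0$ disjoint paths from $T_0$ to $J$. Its vertices outside $T_0\cup J$ are auxiliary in $\sigma$ and keep their edges, so they are not isolated. Applying (5) with parts $V(\sigma_0)$ and $V(\gamma)$ gives
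$$f_{\sigma,J}=\sum_\pi\mu(\pi)\,M_\gamma^{J,J_2}f_{\sigma_0,J_1},$$
where $J_1,J_2\supseteq T_0$ are the exposed sets, identified by $\pi$. We have $|\sigma|=|\sigma_0|+|\gamma|-t_0$, so Lemma 4.4 yields
$$a(\sigma,J)\lesssim\Xi\,\eta^{|\gamma|-t_0}\kappa^{(t_0-t)/2}a_*\le\Xi\sqrt\kappa\,a_* .$$

Now suppose that $J=T$ and $\sigma$ is not small. Put $u=|U|$, $r=|T\setminus U|$ and $h=|\sigma|-u-r$. Then $r+2h>L$, $r<d$ and $h\le h_{d+r}$. The vector $f_{\sigma,T}$ is $M_\sigma^{T,U}$ applied to the vector of the trivial piece on $U$. Lemma 4.4 gives
$$a(\sigma)\le\Xi\,\kappa^{|\sigma|-(t+u)/2}\,n^{(|\sigma|-t)/2}a_*=\Xi\,\eta^{r+h}k^{(u-t)/2}a_* .$$
Since $u-t\le d-r$ and $r+h\ge1$, condition (4) gives
$$\eta^{2(r+h)}k^{u-t}\le n^{(d-r)/2-\varepsilon(d+r+2h)}(\log n)^{-2C}\le(\log n)^{-2C}.\qquad∎$$

In particular, for large $n$, we have $a_*=a(\sigma)$ for some small piece $\sigma$.

**Expanding the quadratic form.** If $v_Av_B\ne0$, every edge variable inside $A$ or inside $B$ equals 1. Summing over these edges and grouping by isomorphism type, we get
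$$\sum_{A,B}v_Av_By_{A\cup B}=\sum_{(H,A,B)}\omega(H,A,B)\,c(H)^\Lambda\,Q(H,A,B),\tag{7}$$
where
$$Q(H,A,B)=\kappa^{|H|}\sum_\phi v_{\phi(A)}v_{\phi(B)}\,g_{\phi(H)} .$$
The types in (7) are those with $|A|,|B|\le d$, no edge inside $A$ or inside $B$, and $(H,A\cup B)$ thin with at most $L$ auxiliary vertices. The weights $\omega$ are positive and independent of $n$ and $\Lambda$.

Fix a type. Let $(\sigma,A,T)$ and $(\sigma',B,T')$ be its $A$-side and $B$-side, with reachable sets $\Omega,\Omega'$, and put $t=|T|=|T'|$. Both reachable sets avoid $T\cup T'$, so they are disjoint and no edge joins them. Let $\tau=H-\Omega-\Omega'$. Then $\sigma,\tau,\sigma'$ partition the edges of $H$. The graph $\tau$ contains $t$ disjoint paths from $T$ to $T'$, by Menger's theorem, and has no isolated vertex outside $T\cup T'$.

Apply (5) with these three parts. Each pattern contributes
$$\mu(\pi)\,\kappa^{|H|}\big\langle f_{\sigma,J},\,(M_\tau^{R,R'}\otimes \mathrm I)\,f_{\sigma',J'}\big\rangle .$$
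Here $J,J'$ are the exposed sets of $\sigma,\sigma'$. The sets $R\supseteq T$ and $R'\supseteq T'$ consist of the vertices of $\tau$ whose blocks meet $\sigma$ and $\sigma'$, respectively. The identity acts on the labels of the blocks that meet $\sigma$ and $\sigma'$ but not $\tau$. The vectors $f$ are extended by zero to non-injective maps.

Since $|H|=|\sigma|+|\sigma'|+|\tau|-2t$, Lemma 4.4 gives $|Q|\lesssim\Xi\,\eta^{|\tau|-t}a_*^2$. This is $o(a_*^2)$ unless $V(\tau)=T=T'$.

In that remaining case $M_\tau^{T,T}$ is diagonal with entries $\pm1$, and every nontrivial pattern has $J\ne T$. By Lemma 4.10,
$$|Q|\le a(\sigma)a(\sigma')+o(a_*^2),\tag{8}$$
which is $o(a_*^2)$ unless both pieces are small.

**Conclusion.** For a small piece put $\rho(\sigma)=c(\sigma^{(2)})^{\Lambda/2}a(\sigma)$. By Lemma 4.7, the type $(\sigma^{(2)},U_1,U_2)$ occurs in (7). Applying (5) to its two halves gives $Q=a(\sigma)^2+o(a_*^2)$. These types together contribute at least
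$$\omega_0\sum_{\sigma\text{ small}}\rho(\sigma)^2-o(a_*^2),$$
with $\omega_0>0$ independent of $\Lambda$.

Every other type with $V(\tau)=T$ and two small sides satisfies the strict inequality of Lemma 4.9. There are finitely many types, so
$$c(H)\le\vartheta\sqrt{c(\sigma^{(2)})\,c(\sigma'^{(2)})}$$
for one constant $\vartheta<1$. By (8), such a type contributes at most $\omega\,\vartheta^\Lambda\rho(\sigma)\rho(\sigma')+o(a_*^2)$ in absolute value. Hence (7) is at least
$$(\omega_0-\omega_1\vartheta^\Lambda)\sum_{\sigma\text{ small}}\rho(\sigma)^2-o(a_*^2),$$
with $\omega_1$ independent of $\Lambda$. Fix $\Lambda>0$ with $\omega_1\vartheta^\Lambda\le\omega_0/2$. Since $\sum\rho(\sigma)^2\ge a_*^2$, the quadratic form is nonnegative for large $n$. ∎

### 4.7 Controlling an arbitrary feasible point

Let $y$ now be any feasible point of value at least $k$, where $k\to\infty$. Put $N=\sum_ix_i$ and $m_j=\tilde{\mathbb E}N^j$.

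**Lemma 4.11.** *For $0\le j<2d$ we have $k\le m_{j+1}/m_j\le2\,\Xi\sqrt n$.*

*Proof.* We have $m_j^2\le m_{j-1}m_{j+1}$ for $1\le j<2d$. For $j=2a+1$, this is Cauchy–Schwarz for $N^a$ and $N^{a+1}$. For $j=2a$, it is Cauchy–Schwarz for the families $(x_iN^{a-1})_i$ and $(x_iN^a)_i$. So the moments are positive and the ratios are nondecreasing, starting from $m_1\ge k$. By the clique constraints and Lemma 4.4 for a single edge,
$$m_{2d}-m_{2d-1}=\tilde{\mathbb E}\Big[N^{2d-2}\sum_{i\ne j}g_{ij}x_ix_j\Big]\le\Xi\sqrt n\,m_{2d-1}.\qquad∎$$

Let $\beta$ run over the labelings of a $t$-set. Under $\tilde{\mathbb E}$, the sum $\sum_\beta x_\beta^2$ acts as $N(N-1)\cdots(N-t+1)$. So, whenever the left side is defined,
$$\tilde{\mathbb E}\Big[N^j\sum_\beta x_\beta^2\Big]=(1+o(1))\,m_{j+t}.\tag{9}$$
The same holds with $x_\beta$ in place of $x_\beta^2$.

Call a root a *pivot* if it has a neighbor in every component of the subgraph induced by the auxiliary vertices. A *tower* is obtained from at least three isolated roots by repeating the following operation.

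**Doubling step with parameter $z\ge1$.** Let $H$ have $b\ge2z+1$ roots, $h$ auxiliary vertices and $e$ edges. Partition the roots into $Y,Z,I$, with $|Y|=z+1$ and $|Z|=z$, so that $Y$ and $Z$ each contain a pivot. Let $\sigma$ be $H$ together with all edges between $Y$ and $Z$. Put $U=Y\cup I$ and $T=Z\cup I$, of sizes $u=b-z$ and $t=u-1$. Let $H'$ be two copies of $\sigma$ glued along $T$, rooted at the two copies of $U$.

The graph $H'$ has $b+1$ roots, $2h+z$ auxiliary vertices and $2e+2z(z+1)$ edges. It has no edge between roots and no isolated auxiliary vertex. Each of its auxiliary components meets $Z$, so all vertices in the two copies of $Y$ are pivots, and the operation can be repeated.

For every $J$ with $T\subsetneq J\subseteq V(\sigma)$,
$$\|M_\sigma^{J,U}\|^2\le\Xi^2n^{h+z}.\tag{10}$$
Indeed, a vertex of $J\setminus T$ either lies in $Y$ or is joined to a pivot in $Y$ through auxiliary vertices. The other $z$ vertices of $Y$ can be matched to $Z$. Together with the vertices of $I$, this gives $u$ disjoint paths from $U$ to $J$, and Lemma 4.4 applies.

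**Lemma 4.12.** *Consider a doubling step with $k^{2(h+z)+1}\gg\Xi^2n^{h+z}$. Let $j,j'\ge0$ and $\ell\le 2d$ be integers with*
$$j+u\le d,\qquad j'+t\le d,\qquad \max\{2j+u,\,2j'+t\}\le\ell,$$
*and put $\theta=m_\ell/k^\ell$. If $\tilde{\mathbb E}[N^{j+j'}P_H]\gtrsim\theta k^{j+j'+|H|}$, then $\tilde{\mathbb E}[N^{2j}P_{H'}]\gtrsim\theta k^{2j+|H'|}$.*

*Proof.* By Lemma 4.11, $m_i\le\theta k^i$ for $i\le\ell$. For a labeling $\beta$ of $J\supseteq T$, let
$$f_J(\beta)=\sum_{\phi\text{ extends }\beta}x_{\phi(U)}\,g_{\phi(\sigma)} .$$
The clique constraints give
$$\tilde{\mathbb E}[N^{j+j'}P_H]=\sum_\beta\tilde{\mathbb E}\big[N^{j'}x_\beta\cdot N^jf_T(\beta)\big].$$
Both factors have degree at most $d$. By Cauchy–Schwarz, (9) and $|H'|=2|H|-t$,
$$\tilde{\mathbb E}\big[N^{2j}\|f_T\|^2\big]\gtrsim\frac{\theta^2k^{2(j+j'+|H|)}}{m_{2j'+t}}\ge\theta k^{2j+|H'|}.$$

By (5), $P_{H'}-\|f_T\|^2$ is a bounded combination of terms $\langle f_{J_1},f_{J_2}\rangle$ with $J_1,J_2\supsetneq T$. By (10),
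$$\pm\langle f_{J_1},f_{J_2}\rangle\preceq\Xi^2n^{h+z}\sum_\alpha x_\alpha^2,$$
where $\alpha$ runs over the labelings of $U$. After multiplication by $N^{2j}$, these terms contribute $O(\Xi^2n^{h+z}\theta k^{2j+u})$. This is negligible because $|H'|-u=2(h+z)+1$. ∎

### 4.8 Proof of Proposition 4.2

**Part (i).** Let $k=n^{1/2-\varepsilon_d}(\log n)^C$ with $C>2C_0$. Let $H_3$ be three isolated roots. For $4\le b\le2d$, obtain $H_b$ from $H_{b-1}$ by a step with parameter $z_b$. Then $H_b$ has $b$ roots, $h_b$ auxiliary vertices and $e_b$ edges, and the step has $u=\lceil b/2\rceil$.

Put $\ell=2d-1$, $\theta=m_\ell/k^\ell$ and $j_b=\max\{d-1-\lfloor b/2\rfloor,0\}$. We show by induction that
$$\tilde{\mathbb E}[N^{2j_b}P_{H_b}]\gtrsim\theta\,k^{2j_b+|H_b|}.$$
For $b=3$ this follows from (9), since $2j_3+3=\ell$.

For $b\ge4$, use Lemma 4.12 with $j=j_b$ and $j'=2j_{b-1}-j_b$. If $b$ is odd or $b=2d$, then $j+u=d$ and $j'+t=d-1$. Otherwise $j+u=d-1$ and $j'+t=d$. Since $u,t\ge1$, both $2j+u$ and $2j'+t$ are at most $\ell$. By (3),
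$$2(h_{b-1}+z_b)+1=h_b+z_b+1\le h_{2d}+d=\frac1{2\varepsilon_d},$$
which gives the required lower bound on $k$. This completes the induction.

Thus $\tilde{\mathbb E}P_{H_{2d}}>0$. Adding all edges between roots does not change this number. By (3), the resulting graph has $L_d$ auxiliary vertices and $D_d$ edges.

**Part (ii).** Let $k=n^{1/2-\varepsilon}$ and $\ell=2z+1$. Starting from $\ell$ isolated roots, perform $q$ steps with parameter $z$. The resulting tower $(H,S)$ has $2z+q+1$ roots and $h$ auxiliary vertices. Each step has $u\le z+q\le2z<d$, and $\varepsilon(2h+1)<1/2$. So (9) and Lemma 4.12, with $j=j'=0$, give
$$\tilde{\mathbb E}P_H\gtrsim m_\ell\,k^{h+q}.$$

From now on put $t=2z+q$ and $s=d-t\geq1$. By Lemma 4.11, $m_t\lesssim m_\ell(\Xi\sqrt n)^{q-1}$. Since $\varepsilon(h+q)<1/4$, there is $\delta>0$ with
$$\tilde{\mathbb E}P_H\ge m_t\,n^{h/2+1/4+\delta}.\tag{11}$$

Choose a pivot $w$ and let $T=S\setminus\{w\}$. Let $H^*$ consist of $2s$ copies of $H$ glued along $T$, with all roots kept as roots. It has $t+2s\le2d$ roots and $2sh$ auxiliary vertices. We show that $\tilde{\mathbb E}P_{H^*}>0$.

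Fix a labeling $\beta$ of $T$. For $J\supseteq T$, let $f_J$ now be the array, indexed by the labels of $J\setminus T$, of the linear forms $\sum_\phi x_{\phi(w)}g_{\phi(H)}$. Here $\phi$ extends $\beta$ and these labels. Put $f=f_T$ and $\nu=n^{h+\delta}\sum_ix_i^2$. The proof of (10) applies with $z=0$, $Y=\{w\}$ and $U=S$. Hence
$$\|f_J\|^2\preceq\zeta\,\nu\quad\text{for }J\ne T,\qquad\text{where }\zeta=\Xi^2n^{-\delta}=o(1).\tag{12}$$

For a polynomial $F$ of degree at most $2s$, possibly depending on $\beta$, define $\mathcal E[F]=\sum_\beta\tilde{\mathbb E}[x_\beta^2F]$. This functional is nonnegative on sums of squares. Also $\mathcal E[1]=(1+o(1))m_t$ and $\mathcal E[f]=\tilde{\mathbb E}P_H$. Nonnegative univariate polynomials are sums of squares, so Jensen's inequality holds for $f\mapsto f^{2s}$. With (9), (11) and Lemma 4.11 we obtain
$$\mathcal E[f^{2s}]\gtrsim m_t\,n^{s(h+1/2+2\delta)},\qquad \mathcal E[\nu^s]\lesssim m_t\,\Xi^sn^{s(h+1/2+\delta)} .$$
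In particular $\mathcal E[\nu^s]\le\mathcal E[f^{2s}]$ for large $n$.

Apply (5) with the $2s$ copies as parts:
$$\tilde{\mathbb E}P_{H^*}=\sum_\pi\mu(\pi)\,\mathcal E[\Gamma_\pi].$$
Here $J_1,\dots,J_{2s}$ are the exposed sets, and $\Gamma_\pi$ is the product of the arrays $f_{J_i}$, summed over the labels of the non-singleton blocks. Each such label occurs in at least two arrays. The trivial pattern gives $f^{2s}$.

If two arrays $\mathsf A,\mathsf B$ are multiplied and some of their common indices are summed out, Lagrange's identity shows that the result $\mathsf C$ satisfies $\|\mathsf C\|^2\preceq\|\mathsf A\|^2\|\mathsf B\|^2$. Multiply the first $s$ arrays one at a time. An index that does not occur among the last $s$ arrays is summed out at its last occurrence. Treat the last $s$ arrays symmetrically. This writes $\Gamma_\pi=\langle\mathsf A_1,\mathsf A_2\rangle$.

Let $a_i$ be the number of arrays with $J\ne T$ in the $i$-th half. By (12),
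$$\|\mathsf A_i\|^2\preceq\zeta^{a_i}\,\nu^{a_i}f^{2(s-a_i)}\preceq\zeta^{a_i}\,(f^{2s}+\nu^s).$$
The second relation holds because $(f^{2a}-\nu^a)(f^{2(s-a)}-\nu^{s-a})$ is $(f^2-\nu)^2$ times a polynomial in $f^2$ and $\nu$ with nonnegative coefficients. Cauchy–Schwarz now gives
$$|\mathcal E[\Gamma_\pi]|\le2\,\zeta^{(a_1+a_2)/2}\,\mathcal E[f^{2s}].$$
Every nontrivial pattern has $a_1+a_2\ge2$. Therefore $\tilde{\mathbb E}P_{H^*}=(1+o(1))\,\mathcal E[f^{2s}]>0$. ∎

## References

[AKS98] N. Alon, M. Krivelevich and B. Sudakov, *Finding a large hidden clique in a random graph*, Random Structures & Algorithms 13 (1998).

[BHK+19] B. Barak, S. B. Hopkins, J. Kelner, P. K. Kothari, A. Moitra and A. Potechin, *A nearly tight sum-of-squares lower bound for the planted clique problem*, SIAM J. Comput. 48 (2019); arXiv:1604.03084.

[DM15] Y. Deshpande and A. Montanari, *Improved sum-of-squares lower bounds for hidden clique and hidden submatrix problems*, COLT 2015; arXiv:1502.06590.

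[FK03] U. Feige and R. Krauthgamer, *The probable value of the Lovász–Schrijver relaxations for maximum independent set*, SIAM J. Comput. 32 (2003).

[FLS07] M. Freedman, L. Lovász and A. Schrijver, *Reflection positivity, rank connectivity, and homomorphism of graphs*, J. Amer. Math. Soc. 20 (2007).

[HKP15] S. B. Hopkins, P. K. Kothari and A. Potechin, *SoS and planted clique: tight analysis of MPW moments at all degrees and an optimal lower bound at degree four*, arXiv:1507.05230.

[JPR+21] C. Jones, A. Potechin, G. Rajendran, M. Tulsiani and J. Xu, *Sum-of-squares lower bounds for sparse independent set*, FOCS 2021; arXiv:2111.09250.

[Lov67] L. Lovász, *Operations with structures*, Acta Math. Acad. Sci. Hungar. 18 (1967).

[MP16] D. Medarametla and A. Potechin, *Bounds on the norms of uniform low degree graph matrices*, RANDOM 2016; arXiv:1604.03423.

[MPW15] R. Meka, A. Potechin and A. Wigderson, *Sum-of-squares lower bounds for planted clique*, STOC 2015; arXiv:1503.06447.

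[MW13] R. Meka and A. Wigderson, *Association schemes, non-commutative polynomial concentration, and sum-of-squares lower bounds for planted clique*, ECCC TR13-105 (2013).

[O'D14] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[RS15] P. Raghavendra and T. Schramm, *Tight lower bounds for planted clique in the degree-4 SOS program*, arXiv:1507.05136.

[XFQT26] H. Xu, S. Fu, Y. Qiao and D. Tao, *Sharp norms from finite structure: graph matrices and structured chaoses*, arXiv:2609.14266.
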